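\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\per}{\operatorname{Per}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Three-valued limiting profiles of particles settling in a Bingham fluid: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the constrained total variation problem that describes how an array of rigid particles comes to rest in an anti-plane flow of a Bingham fluid. Iglesias, Mercier and Scherzer proved that it has a minimizer with only two non-zero values, and that the two corresponding level sets can be chosen indecomposable. We give a short proof of both statements. To each pair of sets we assign a non-negative deficit, whose integral over all pairs of a positive and a negative level set of a minimizer is zero. Almost every such pair therefore yields a three-valued minimizer. The deficit is additive when a set is decomposed, and together with the isoperimetric inequality this gives indecomposability.
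\end{abstract}

\section{Introduction}
In this article, we study the shape of the flow around heavy particles in a Bingham fluid at the threshold where the motion stops. Such a fluid deforms only where the stress exceeds a yield value, so it can hold the particles at rest. The smallest ratio of yield stress to buoyancy for which it does so is the \emph{critical yield number}.

For anti-plane flows, Iglesias, Mercier and Scherzer \cite{IMS} describe this threshold by a minimization problem for the total variation, in which each particle has its own unknown velocity. Their main structural result is that some minimizer has only two non-zero values \cite[Theorem 5]{IMS}, and that these can be taken on indecomposable sets \cite[Theorem 6]{IMS}. In physical terms, one plug sinks, another one rises, and everything else is at rest. We prove both statements under the same assumptions. Once a minimizer is given, we use only the coarea and layer cake formulas and, for the second statement, the isoperimetric inequality.

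\paragraph*{Related work.}\mbox{}\\
The link between critical yield numbers and ratios of perimeter to area goes back to Mosolov and Miasnikov \cite{MM}. For particles that share one velocity, three-valued minimizers were obtained in \cite[Section 4]{FIMPS} from two successive problems of Cheeger type. The proof for independent velocities in \cite[Section 4]{IMS} is considerably longer. It cuts a minimizer at the particle velocities, shows that level sets solve problems with prescribed mass, replaces each slice by a function with at most five values, and then passes to a vertex of a linear program. Indecomposability is reached by deleting components, whose number is shown to be finite through Fenchel duality and results that rest on \cite{ACMM}.

The later representer theorems \cite{BCDDGW,BC} offer another route, since two linear constraints lead to a solution made of two extreme points of the unit ball. This route needs the Krein--Milman theorem, a theorem of Dubins or Carath\'eodory type, and the description of the extreme points \cite{Fle,ACMM}, adapted to the wall and to the rigid particles. One must then still pass from two possibly overlapping sets to the level sets of the solution. We use none of these reductions or results.

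The argument closest to ours is that of Brandolini, Della Pietra, Nitsch and Trombetti \cite[Theorem 1.1]{BDNT}, who study a Sobolev inequality for $\BV$ functions of zero mean. They use the same test functions $|B|1_A-|A|1_B$, and match each positive level with one negative level by two changes of variables. Here the two levels vary independently, so no matching is needed. This way of averaging is borrowed from the classical representation of a centered probability distribution as a mixture of centered two-point distributions, see \cite{Obl,Pin}. Exploiting equality in the coarea formula, passing to a component, and bounding its area from below by isoperimetry are all familiar from the Cheeger problem \cite{Par,FIMPS,BDNT}. Our contribution is to observe that a single function of two sets, \eqref{eq:D} below, lets these devices act directly on the problem with several particles.

\paragraph*{Structure of the paper.}\mbox{}\\
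Section \ref{sec:model} recalls the model.\\
Section \ref{sec:relax} lists the textbook facts we need and states the minimization problem.\\
Section \ref{sec:pc} contains the two theorems and their proofs. The convergence results of \cite{IMS}, for the physical velocities and for a discretization, are separate from these theorems and are neither used nor reproved here.

\section{The model}\label{sec:model}
The cross-section of the container is a bounded open Lipschitz set $\Omega\subset\R^2$. That of the solid is a non-empty open Lipschitz set $\Omega_s$ with $\overline{\Omega_s}\subset\Omega$, whose finitely many connected components are the particles. The fluid occupies $\Omega_f:=\Omega\setminus\Omega_s$. In the dimensionless variables of \cite[Section 2]{IMS}, the vertical velocity at yield number $Y$ minimizes
\[
\frac12\int_{\Omega_f}|\nabla\omega|^2+Y\int_{\Omega_f}|\nabla\omega|-\int_{\Omega_s}\omega
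\]
among all $\omega\in H^1_0(\Omega)$ with $\int_\Omega\omega=0$ and $\nabla\omega=0$ on $\Omega_s$. These constraints express that there is no net flux and that the particles are rigid. The minimizer vanishes exactly when $\int_{\Omega_s}\omega\ls Y\int_\Omega|\nabla\omega|$ for all such $\omega$. The best constant in this inequality need not be attained in $H^1_0(\Omega)$, which is why velocities with jumps are allowed in what follows.

\section{Relaxed problem}\label{sec:relax}
\subsection{Functions of bounded variation}
Sets and functions are identified when they agree almost everywhere. For $v\in\BV(\R^2)$ we write $\TV(v):=|\nabla v|(\R^2)$, and for a measurable set $A$ we write $|A|$ for its area and $\per(A):=\TV(1_A)$ for its perimeter. We use three standard facts.
\begin{itemize}
\item \emph{Compactness and lower semicontinuity} \cite[Chapter 3]{AFP}. If the functions $v_n\in\BV(\R^2)$ vanish outside $\Omega$ and $\TV(v_n)$ is bounded, then a subsequence converges in $L^1$. Moreover, $\TV$ is lower semicontinuous in $L^1$.
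\item \emph{The coarea and layer cake formulas} (\cite[Theorem 3.40]{AFP} and Fubini's theorem). For $v\in\BV(\R^2)$ and measurable $G\subset\R^2$,
\begin{align}
\TV(v)&=\int_0^\infty\per(\{v>s\})\dd s+\int_0^\infty\per(\{v<-t\})\dd t,\label{eq:coarea}\\
\int_G v^\pm&=\int_0^\infty|\{\pm v>s\}\cap G|\dd s,\qquad\text{where }v^\pm:=\max(\pm v,0).\label{eq:cake}
\end{align}
\item \emph{The isoperimetric inequality} \cite[Chapter 14]{Mag}. For bounded measurable $A\subset\R^2$,
\begin{equation}\label{eq:iso}
4\pi|A|\ls\per(A)^2.
\end{equation}
\end{itemize}

\subsection{Generalized minimizers}
The relaxed velocities form the vector space
\[
\mathcal B:=\Big\{v\in\BV(\R^2)\ \Big|\ v=0\text{ on }\R^2\setminus\Omega,\ \ \nabla v=0\text{ on }\Omega_s,\ \ \int_\Omega v=0\Big\},
\]
and \cite[Problem 1]{IMS} reads as follows.
\begin{problem}\label{pr}
Minimize $\TV(v)$ among all $v\in\mathcal B$ with $\int_{\Omega_s}v=|\Omega_s|$.
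\end{problem}
The function $1_{\Omega_s}-\frac{|\Omega_s|}{|\Omega_f|}1_{\Omega_f}$ satisfies the constraints, and these pass to $L^1$ limits. By compactness and lower semicontinuity, a solution exists. It is not constant on $\R^2$, so the minimal value can be written as $\lambda|\Omega_s|$ with $\lambda>0$. We then have
\begin{equation}\label{eq:J}
J(v):=\TV(v)-\lambda\int_{\Omega_s}v\gs0\qquad\text{for all }v\in\mathcal B,
\end{equation}
\emph{and for $v\neq0$, equality holds if and only if a positive multiple of $v$ solves Problem \ref{pr}.} Indeed, if $\int_{\Omega_s}v>0$ this follows by rescaling $v$, and otherwise $J(v)\gs\TV(v)>0$.

\section{Piecewise constant minimizers}\label{sec:pc}
We call a set $A\subset\Omega$ \emph{admissible} if it has finite perimeter and $\nabla1_A=0$ on $\Omega_s$. The latter condition means that each particle lies either inside $A$ or outside it. The \emph{deficit} of two admissible sets is
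\begin{equation}\label{eq:D}
D(A,B):=|B|\,\big(\per(A)-\lambda|A\cap\Omega_s|\big)+|A|\,\big(\per(B)+\lambda|B\cap\Omega_s|\big).
\end{equation}
\begin{definition}
An optimal pair $(A,B)$ consists of two disjoint admissible sets of positive area with $D(A,B)=0$.
\end{definition}

\subsection{A minimizer with three values}
\begin{thm}\label{thm:three}
Problem \ref{pr} has a solution with exactly two non-zero values. More precisely, optimal pairs exist, and for each optimal pair $(A,B)$ a positive multiple of $|B|1_A-|A|1_B$ is a solution.
\end{thm}
We first check that the deficit is non-negative, and then integrate it over the level sets of an arbitrary solution.

\begin{proof}
\textbf{Step 1. From pairs of sets to solutions.}

If $A$ and $B$ are admissible, then $w:=|B|1_A-|A|1_B$ has zero integral and belongs to $\mathcal B$. By \eqref{eq:J} and the triangle inequality for $\TV$,
\begin{equation}\label{eq:Dpos}
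0\ls J(w)\ls D(A,B).
\end{equation}
For an optimal pair we have $w\neq0$ and $J(w)=0$, so a positive multiple of $w$ is a solution.

\medskip
\noindent\textbf{Step 2. From solutions to pairs of sets.}

Let $u$ be any solution, and put $A_s:=\{u>s\}$ and $B_t:=\{u<-t\}$ for $s,t>0$. These are disjoint subsets of $\Omega$. They are admissible for almost all $s$ and $t$, by \eqref{eq:coarea} and because $u$ is constant on each particle. Since $u\neq0$ has zero integral, \eqref{eq:cake} gives
\[
\int_0^\infty|A_s|\dd s=\int_0^\infty|B_t|\dd t=:m>0.
\]
Each of the two terms of $D(A_s,B_t)$ is an integrable function of $s$ times an integrable function of $t$. Hence, by \eqref{eq:coarea} and \eqref{eq:cake},
\begin{align*}
\int_0^\infty\!\!\int_0^\infty D(A_s,B_t)\dd s\dd t
&=m\int_0^\infty\big(\per(A_s)-\lambda|A_s\cap\Omega_s|\big)\dd s\\
&\qquad+m\int_0^\infty\big(\per(B_t)+\lambda|B_t\cap\Omega_s|\big)\dd t\\
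&=m\,J(u)=0.
\end{align*}
By \eqref{eq:Dpos}, it follows that $D(A_s,B_t)=0$ almost everywhere. Thus $(A_s,B_t)$ is an optimal pair for almost every $(s,t)$ in the non-empty rectangle $(0,\|u^+\|_\infty)\times(0,\|u^-\|_\infty)$, on which both sets have positive area.
\end{proof}

\subsection{Minimizers with connected level sets}
Connectedness is understood in the measure-theoretic sense of \cite{ACMM}, as it is in \cite{IMS}.
\begin{definition}
A decomposition of a set $A$ of finite perimeter is a partition of $A$ into two sets $A_1,A_2$ of positive area with $\per(A)=\per(A_1)+\per(A_2)$. If none exists, $A$ is indecomposable.
\end{definition}

\begin{thm}\label{thm:conn}
Problem \ref{pr} has a solution $\alpha1_A-\beta1_B$, where $\alpha,\beta>0$ and $A,B\subset\Omega$ are disjoint indecomposable sets of positive area. In particular, this solution takes exactly three values on $\R^2$.
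\end{thm}

The proof rests on two properties of optimal pairs, which we verify right after it.
\begin{lem}\label{lem:pairs}
Let $(A,B)$ be an optimal pair.
\begin{enumerate}
\item[(i)] If $A_1,A_2$ is a decomposition of $A$, then $(A_1,B)$ and $(A_2,B)$ are optimal pairs. The corresponding statement holds for decompositions of $B$.
\item[(ii)] Both $A$ and $B$ have area at least $4\pi/\lambda^2$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:conn}]
Start from any optimal pair. As long as one of its two sets has a decomposition, replace that set by one of the two pieces. By (i), the pair remains optimal. The discarded piece also belongs to an optimal pair, so by (ii) its area is at least $4\pi/\lambda^2$. Since $|\Omega|<\infty$, the procedure stops after finitely many steps at an optimal pair of indecomposable sets. Theorem \ref{thm:three} turns this pair into the required solution.
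\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
(i) Since $\nabla1_A=\nabla1_{A_1}+\nabla1_{A_2}$ vanishes on $\Omega_s$,
\[
\per(A)=|\nabla1_A|(\R^2\setminus\Omega_s)\ls\sum_{i=1}^2|\nabla1_{A_i}|(\R^2\setminus\Omega_s)=\per(A)-\sum_{i=1}^2|\nabla1_{A_i}|(\Omega_s).
\]
The last sum is therefore zero, so $A_1$ and $A_2$ are admissible. By \eqref{eq:D},
\[
D(A_1,B)+D(A_2,B)=D(A,B)=0,
\]
and both terms on the left vanish by \eqref{eq:Dpos}. The argument for $B$ is the same.

(ii) Dividing $D(A,B)=0$ by $|A||B|$ gives
\begin{equation}\label{eq:ratio}
\frac{\per(A)}{|A|}+\frac{\per(B)}{|B|}=\lambda\left(\frac{|A\cap\Omega_s|}{|A|}-\frac{|B\cap\Omega_s|}{|B|}\right)\ls\lambda.
\end{equation}
With \eqref{eq:iso} we obtain $4\pi|A|\ls\per(A)^2\ls\lambda^2|A|^2$, and likewise for $B$.
\end{proof}

This completes the proofs. The two remarks below are not needed for them.

\begin{rem}
There are in fact no exceptional levels in Step 2. Given $0\ls s<\|u^+\|_\infty$ and $0\ls t<\|u^-\|_\infty$, choose $s_n\searrow s$ and $t_n\searrow t$ such that the pairs $(A_{s_n},B_{t_n})$ are optimal. These sets converge in $L^1$ to $\{u>s\}$ and $\{u<-t\}$, and their perimeters are at most $\lambda|\Omega|$ by \eqref{eq:ratio}. By lower semicontinuity the limits are admissible and have deficit at most zero, so they form an optimal pair. The choice $s=t=0$ gives an explicit three-valued solution: replace any solution $u$ by its mean value on each of the sets $\{u>0\}$ and $\{u<0\}$, and rescale.
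\end{rem}

\begin{rem}
It is suggested in \cite[Remark 4]{IMS} that both sets in Theorem \ref{thm:conn} can also be chosen simply connected. This is not always possible. Let $\Omega_s$ and $\Omega$ be the discs of radii $r<R$ centered at the origin, let $F$ be the open annulus between them, and set
\[
z(x):=\frac{1}{R-r}\Big(1-\frac{rR}{|x|^2}\Big)x.
\]
Then $\div z=2/(R-r)$ and $|z|<1$ in $F$, while on $\partial F$ the field $z$ is the outer unit normal. Every competitor $v$ in Problem \ref{pr} satisfies $v=1$ on $\Omega_s$ and $\int_Fv=-\pi r^2$. Taking traces from inside $F$ and applying the Gauss--Green formula to $vz$, we get
\begin{align*}
\TV(v)&=|\nabla v|(F)+\int_{\partial\Omega_s}|1-v|\dd\mathcal H^1+\int_{\partial\Omega}|v|\dd\mathcal H^1\\
&\gs|\nabla v|(F)+2\pi r-\int_{\partial F}v\dd\mathcal H^1
\gs\frac{2\pi rR}{R-r}+\int_F(1-|z|)\dd|\nabla v|.
\end{align*}
The competitor $1_{\Omega_s}-\frac{r^2}{R^2-r^2}1_F$ has total variation $2\pi rR/(R-r)$. Every solution is therefore constant on $F$ and coincides with this competitor, whose negative level set is an annulus.
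\end{rem}

\begin{thebibliography}{99}

\bibitem{ACMM}
L.~Ambrosio, V.~Caselles, S.~Masnou, and J.-M. Morel.
Connected components of sets of finite perimeter and applications to image processing.
\emph{J. Eur. Math. Soc.}, 3:39--92, 2001.

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{BCDDGW}
C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay, and P.~Weiss.
On representer theorems and convex regularization.
\emph{SIAM J. Optim.}, 29, 2019. arXiv:1806.09810.

\bibitem{BDNT}
B.~Brandolini, F.~Della~Pietra, C.~Nitsch, and C.~Trombetti.
Symmetry breaking in a constrained Cheeger type isoperimetric inequality.
\emph{ESAIM Control Optim. Calc. Var.}, 21, 2015. arXiv:1305.6271.

\bibitem{BC}
K.~Bredies and M.~Carioni.
Sparsity of solutions for variational inverse problems with finite-dimensional data.
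\emph{Calc. Var. Partial Differential Equations}, 59, 2020. arXiv:1809.05045.

\bibitem{Fle}
W.~H. Fleming.
Functions with generalized gradient and generalized surfaces.
\emph{Ann. Mat. Pura Appl.}, 44, 1957.

\bibitem{FIMPS}
I.~A. Frigaard, J.~A. Iglesias, G.~Mercier, C.~P\"oschl, and O.~Scherzer.
Critical yield numbers of rigid particles settling in Bingham fluids and Cheeger sets.
\emph{SIAM J. Appl. Math.}, 77(2):638--663, 2017. arXiv:1608.01200.

\bibitem{IMS}
J.~A. Iglesias, G.~Mercier, and O.~Scherzer.
Critical yield numbers and limiting yield surfaces of particle arrays settling in a Bingham fluid.
\emph{Appl. Math. Optim.}, 2020. doi:10.1007/s00245-018-9531-8. Statement numbers refer to arXiv:1802.07560.

\bibitem{Mag}
F.~Maggi.
\emph{Sets of Finite Perimeter and Geometric Variational Problems}.
Cambridge University Press, 2012.

\bibitem{MM}
P.~P. Mosolov and V.~P. Miasnikov.
Variational methods in the theory of the fluidity of a viscous-plastic medium.
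\emph{J. Appl. Math. Mech.}, 29:545--577, 1965.

\bibitem{Obl}
J.~Ob{\l}\'oj.
The Skorokhod embedding problem and its offspring.
\emph{Probab. Surv.}, 1, 2004. arXiv:math/0401114.

\bibitem{Par}
E.~Parini.
An introduction to the Cheeger problem.
\emph{Surv. Math. Appl.}, 6:9--21, 2011.

\bibitem{Pin}
I.~Pinelis.
Optimal two-value zero-mean disintegration of zero-mean random variables.
\emph{Electron. J. Probab.}, 14, 2009. arXiv:0803.2068.

\end{thebibliography}
\end{document}
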